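\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{{\rm Var}}
\def\mS{\mathcal{S}}
\def\mU{\mathcal{U}}
\def\mJ{\mathcal{J}}
\def\mA{\mathcal{A}}
\def\mC{\mathcal{C}}
\def\T{{\mathrm{\scriptscriptstyle\top}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\large\bf Efficient and Identification-Robust Inference with\\
Nonignorable Non-Probability Survey Samples}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
{\small
\begin{quotation}
\noindent
Non-probability survey samples are commonly adjusted with the help of a reference probability sample. When participation depends on the response, the available limit theorems for the population mean require a model or smoothness conditions for the response, as well as a well-identified participation mechanism. In this paper, we remove both requirements under a partially linear logistic participation model. We construct a confidence set that is asymptotically valid for fixed finite populations with arbitrary bounded responses, under complex reference designs, without record linkage, and whether or not the model is identified. Under identification, the set reduces to a Wald interval around an asymptotically normal estimator. This estimator attains a local asymptotic minimax bound, which we derive for stratified reference samples. If the nonparametric part of the model has smoothness $s$ in $D$ variables, it is enough that $n_A^{2s}$ exceed $\min(n_A,n_B)^D$ by a polynomial factor, where $n_A$ and $n_B$ are the sizes of the non-probability and reference samples. The exponent is sharp when $n_A\ge n_B$.

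\vspace{0.3cm}
\noindent
KEY WORDS \ Calibration, design-based inference, efficiency bound, iterated jackknife, nonignorable participation, weak identification.
\end{quotation}
}
\hrule

\section{Introduction}

Web panels and other non-probability sources supply a growing share of survey data. They are often much larger than probability samples, but the chance that a unit takes part is unknown. The usual remedy borrows auxiliary information from a reference probability sample of the same population. If participation is ignorable given the auxiliary variables, weighting, prediction and doubly robust estimators are available (Chen et al., 2020); see Wu (2022) for a review.

Less is known when participation depends on the response. Kim and Morikawa (2023) treated this case with auxiliary variables known for all units. For the two-sample problem, Liu et al.\ (2024, Theorem 2.4) proved the asymptotic normality of inverse probability weighted (IPW), regression and augmented IPW estimators. All three rest on a logistic participation model, a parametric outcome model, identifiability and a nonsingular information matrix. The strongest extension known to us is due to Lee et al.\ (2026), who leave the covariate part of the participation model unspecified and use cross-fitting. Their theorem assumes a separated and regular root of an estimating equation, sample sizes proportional to the population size, and convergence rates for regressions on the whole auxiliary vector. Their procedure also places the two records of any shared unit in one fold. Neither theorem addresses efficiency.

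Related questions have been studied for a single sample with missing responses. Calibration and moment equations were used by Chang and Kott (2008) and Wang et al.\ (2014), and the semiparametric model by Kim and Yu (2011) and Shao and Wang (2016). Morikawa and Kim (2021) obtained efficient estimators, as did Ai et al.\ (2020) with a growing number of moments. Weak instruments are treated by B\"ucker (2026) and the references therein. For two samples, Morikawa and Kim (2026) derived efficiency bounds when the probability sample also measures the response and the overlap is recorded. Neither piece of information is available here.

In this paper, we work with a participation model that contains those of Liu et al.\ (2024) and Lee et al.\ (2026). We obtain (1) a design-based confidence set that needs no outcome model, no identification and no linkage, at any sampling fractions; (2) under identification, an asymptotically normal estimator with an optimal variance, and a matching lower bound over all estimators for stratified designs; and (3) the sharp exponent for the smoothness required of the participation model, which decreases as the non-probability sample grows. The main tool is a weighted jackknife that removes design bias to any order, although the participation probabilities are unknown.

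Section \ref{sec2} describes the procedures and states the main theorem. Section \ref{sec3} gives the lower bounds and an example with an unbounded efficiency gain. Section \ref{sec4} discusses limitations, and the Appendix contains the proofs.

\section{Inferential Procedures}\label{sec2}

We begin with the model and its identifiability. We then construct the estimator and the confidence set, and state their asymptotic properties. The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line.

\subsection{Problem setup}

Consider a population $\mU=\{1,\dots,N\}$ with fixed values $(x_i,y_i)$ and mean $\mu_0=N^{-1}\sum_{i=1}^Ny_i$. The data are
\begin{equation}\label{data}
\{(x_i,y_i),\,i\in\mS_A\}\cup\{(x_i,d_i^B),\,i\in\mS_B\},
\end{equation}
where $\mS_A$ is the non-probability sample and $\mS_B$ is the reference sample, with survey weights $d_i^B$. The records carry no unit identifiers, and $N$ need not be known.

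The indicators $R_i=I(i\in\mS_A)$ are independent of each other and of $\mS_B$, with
\begin{equation}\label{model}
\pi_i^A=\pr(R_i=1)=\frac1{1+o_i},\qquad o_i=\kappa\,w(v_i)\exp(\theta_0^\T t_i).
\end{equation}
Here $v_i$ is a subvector of $x_i$, possibly absent, and $t_i=t(x_i,y_i)$ for a known function $t$. The positive function $w$ and the vector $\theta_0\in\Theta$ are unknown. The factor $\kappa=N/n_A$ only fixes the scale. We write $q_i=1-\pi_i^A$ and $w_i=w(v_i)$.

The numbers $n_A$ and $n_B$ are nominal sample sizes, which need to be correct only up to bounded factors. Put $n=\min(n_A,n_B)$. Limits are taken along a sequence of populations, on which $w$ and $\theta_0$ may depend.

If $v$ is absent and $t$ consists of $y$ and some or all components of $x$, then \eqref{model} is the participation model of Liu et al.\ (2024). If $t=y$, it is that of Lee et al.\ (2026). We impose no model on the responses.

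\subsection{Parameter identifiability}

Identifiability is most easily described when the population follows a law $P$. Let $\e_0$ denote expectation among nonparticipants, that is, under the law proportional to $q\,dP$, and let $u_\theta=\exp\{(\theta-\theta_0)^\T t\}$. A pair $(\theta,w')$ reproduces the observable distributions exactly when $\e_0(u_\theta\mid x)=w(v)/w'(v)$. Global and local identification therefore take the following form.
\begin{itemize}
\item[I1.] For $\theta\in\Theta$ with $\theta\ne\theta_0$, $\e_0(u_\theta\mid x)$ is not almost surely a function of $v$.
\item[I2.] The vector $\e_0(t\mid x)-\e_0(t\mid v)$ has a nonsingular second moment matrix.
\end{itemize}
In the model of Liu et al.\ (2024), I1 is the condition in their Proposition 2.1(a), and I2 says that their matrix $V_{22}$ is nonsingular in the limit, after scaling.

An instrument guarantees neither condition. Let $v$ be absent, let $t=y\in\{-1,0,1\}$, and let $x$ be binary. Suppose that $\pr(y=1\mid x,R=1)=\pr(y=-1\mid x,R=1)$ equals $1/4$ for $x=0$ and $1/3$ for $x=1$. Then $x$ affects the response and is excluded from \eqref{model}. However, $\e(e^{\theta y}\mid x,R=1)$ is even in $\theta$. The values $\theta_0$ and $-\theta_0$ thus give the same observable distributions and opposite means, and I2 fails at $\theta_0=0$. For this reason we seek a confidence set that does not rely on I1 or I2.

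\subsection{Calibration inference for model parameters}

Partition the range of $v$ into $K$ cells. Let $\mU_l$ be the units in cell $l$, let $\mS_l=\mS_A\cap\mU_l$, and put $m=n_A/K$. Let $p_i=p(v_i)$ be a vector of fixed length with first component one. If $v$ is absent or takes finitely many values, the cells are its level sets and $p_i=1$. If $v\in[0,1]^D$, the cells are equal cubes and $p_i$ lists the monomials up to a fixed degree in the rescaled coordinates of the cube.

Write $e_i=\exp(\theta^\T t_i)$. For a variable $f$ and a set $S\subset\mU_l$, define
\[
M(S)=\sum_{i\in S}e_ip_ip_i^\T,\qquad
\hat\beta_0(S)=M(S)^{-1}\sum_{i\in S}e_ip_if_i .
\]
Generalized inverses may be used in the event, of vanishing probability, that a matrix is singular. The bias of $\hat\beta_0$ is of order $1/m$, which matters when there are many cells. For a function $H$ of sets, and a fixed integer $k\ge0$, we therefore define
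\[
(\mJ H)(S)=M(S)^{-1}\sum_{i\in S}e_ip_ip_i^\T\{H(S)-H(S\setminus i)\},
\qquad \hat\beta=\sum_{j=0}^k\mJ^j\hat\beta_0 .
\]
Since $(I-\mJ)\hat\beta=\hat\beta_0-\mJ^{k+1}\hat\beta_0$, we have
\begin{equation}\label{loo}
\sum_{i\in S}e_ip_i\{f_i-p_i^\T\hat\beta(S\setminus i)\}=M(S)\,\mJ^{k+1}\hat\beta_0(S).
\end{equation}
Thus $\hat\beta$ nearly solves the leave-one-out normal equations, and we show in the Appendix that these equations control the design bias. Iterated bias correction goes back to Quenouille (1956); see also Hall and Martin (1988). Sanguiao Sande and Zhang (2020) used leave-one-out fits to obtain design unbiasedness under a known design.

For $i\in\mU_l$, let $\hat f_i(\theta)=p_i^\T\hat\beta(\mS_l)$. We estimate the total of $f$ by
\[
\hat T(f;\theta)=\sum_{i\in\mS_B}d_i^B\hat f_i(\theta)+\sum_{i\in\mS_A}\{f_i-\hat f_i(\theta)\}.
\]
When $v$ is absent and $k=0$, this is the IPW estimator with its intercept calibrated to $\hat N_B=\sum_{i\in\mS_B}d_i^B$.

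Choose functions $\psi_1,\psi_2,\dots$ of $x$ with $\sum_j\psi_j^2\le1$. One choice lists the sines and cosines with rational frequency vectors and multiplies the $j$th by $2^{-j}$; their span is dense in $L^2$ for every law of $x$. Let $L\to\infty$ be integers with $L=n^{o(1)}$, such as $L=\lceil\log n\rceil$, and put $\psi=(\psi_1,\dots,\psi_L)^\T$. Define
\begin{gather*}
G(\theta)=\frac1{\hat N_B}\Big\{\hat T(\psi;\theta)-\sum_{i\in\mS_B}d_i^B\psi(x_i)\Big\},\\
\hat\theta\in\arg\min_{\theta\in\Theta}\|G(\theta)\|,\qquad
\hat\Theta=\{\theta\in\Theta:\|G(\theta)\|\le L/\sqrt n\}.
\end{gather*}

\subsection{Estimation of the population mean}

Let $F(\theta)=\hat T(y;\theta)/\hat N_B$. We consider the estimators $F(\theta)-b^\T G(\theta)$, and choose $b$ to make both the variance and the derivative in $\theta$ small. For $i\in\mU_l$, put
\begin{align*}
\hat a_i&=\hat y_i(\theta)-F(\theta)+b^\T\{\psi(x_i)-\hat\psi_i(\theta)\},\\
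\hat o_i&=\max\Big\{0,\ e_ip_i^\T M(\mS_l)^{-1}\Big(\sum_{j\in\mS_B\cap\mU_l}d_j^Bp_j-\sum_{j\in\mS_l}p_j\Big)\Big\}.
\end{align*}
Let $\mathbb V_B(a)$ be the design variance of $\sum_{i\in\mS_B}d_i^Ba_i$, and let $\hat{\mathbb V}_B(a)$ be the estimator of it supplied with the reference survey. With dots denoting derivatives in $\theta$, define
\begin{align}
\hat V(b;\theta)&=\frac n{\hat N_B^2}\Big[\sum_{i\in\mS_A}\hat o_i(1+\hat o_i)\{y_i-F(\theta)-\hat a_i\}^2+\hat{\mathbb V}_B(\hat a)\Big],\notag\\
\hat b(\theta)&=\arg\min_b\Big\{\hat V(b;\theta)+L^{-1}\|b\|^2+L^4\|\dot F(\theta)-\dot G(\theta)^\T b\|^2\Big\}.\label{bhat}
\end{align}
The criterion in \eqref{bhat} is a strictly convex quadratic. Set
\[
\hat\mu(\theta)=F(\theta)-\hat b(\theta)^\T G(\theta),\qquad
\hat\sigma^2(\theta)=\hat V\{\hat b(\theta);\theta\}+L^{-1}.
\]
The point estimator is $\hat\mu=\hat\mu(\hat\theta)$, with variance estimator $\hat\sigma^2/n$, where $\hat\sigma=\hat\sigma(\hat\theta)$. With $z$ the upper $\alpha/2$ normal quantile, the confidence set is
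\[
\mC=\bigcup_{\theta\in\hat\Theta}\big[\hat\mu(\theta)-z\hat\sigma(\theta)/\sqrt n,\ \hat\mu(\theta)+z\hat\sigma(\theta)/\sqrt n\,\big].
\]
The set $\hat\Theta$ is in the spirit of Stock and Wright (2000). Taking a union over a preliminary set is the idea of Berger and Boos (1994), and Chaudhuri and Zivot (2011) combined it with an efficient score.

\subsection{Asymptotic properties and variance estimation}

Let $\beta_l(f;\theta)$ be the least squares coefficient of $f_i$ on $p_i$ over $\mU_l$, with weights $\pi_i^Ae_i$. Denote the fitted values by $\bar f_i(\theta)$ and the residuals by $\tilde f_i(\theta)$. We omit $\theta$ from these symbols when it equals $\theta_0$. The population versions of $F$ and $G$ are
\[
F_N(\theta)=\mu_0-\frac1N\sum_{i=1}^Nq_i\tilde y_i(\theta),\qquad
G_N(\theta)=-\frac1N\sum_{i=1}^Nq_i\tilde\psi_i(\theta).
\]
The errors of the two samples are
\[
Z_A(f)=\frac1N\sum_{i=1}^N\Big(\frac{R_i}{\pi_i^A}-1\Big)f_i,\qquad
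Z_B(f)=\frac1N\Big(\sum_{i\in\mS_B}d_i^Bf_i-\sum_{i=1}^Nf_i\Big).
\]
For a nonrandom array $a=(a_i)$, the statistic $Z_N(a)=\sqrt n\{Z_A(y-\mu_0-a)+Z_B(a)\}$ has variance
\[
V_N(a)=\frac n{N^2}\Big\{\sum_{i=1}^No_i(y_i-\mu_0-a_i)^2+\mathbb V_B(a)\Big\}.
\]
Put $a_b=\bar y-\mu_0+b^\T\tilde\psi$, and let $b_N$ minimize
\begin{equation}\label{bN}
V_N(a_b)+L^{-1}\|b\|^2+L^4\|\dot F_N(\theta_0)-\dot G_N(\theta_0)^\T b\|^2 .
\end{equation}
Write $a_N=a_{b_N}$ and $\sigma_N^2=V_N(a_N)$. The basic conditions are as follows.

\begin{itemize}
\item[C1.] $\Theta$ is a fixed compact box, $n\to\infty$ and $n_A\le N$. The quantities $|y_i|$, $\|t_i\|$, $w_i$ and $1/w_i$ are at most $C$.
\item[C2.] $m\ge n_A^c$ and $\|p_i\|\le C$. In every cell, $|\mU_l|\le CN/K$ and $\sum_{i\in\mU_l}p_ip_i^\T\succeq c(N/K)I$.
\item[C3.] Let $\delta=\max_i|\tilde w_i|$, and let $\Delta$ be the maximum of $|N^{-1}\sum_iq_i\tilde f_i|$ over $f=y,\psi_1,\dots,\psi_L$. Then $\delta=O(n^{-c})$ and $m^{-k-1}+\delta/m+\Delta=O(n^{-1/2-c})$.
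\item[C4.] For nonrandom arrays $a$:
(i) $\e Z_B(a)=0$ and $\mathbb V_B(a)\le C(N/n_B)\sum_ia_i^2$;
(ii) if $\max_i|a_i|\le n^{o(1)}$, then $\sqrt nZ_B(a)\overset d\to N(0,\tau^2)$ along any subsequence on which its variance tends to $\tau^2<\infty$;
(iii) $\hat{\mathbb V}_B$ is a nonnegative quadratic form, and $nN^{-2}\e|\hat{\mathbb V}_B(a)-\mathbb V_B(a)|\le Cn^{-c}$ whenever $\max_i|a_i|\le1$.
\end{itemize}
The next two conditions are not needed for coverage.
\begin{itemize}
\item[C5.] $\theta_0$ is interior to $\Theta$, and $\|G_N(\theta)-G_N(\theta_0)\|\ge c\|\theta-\theta_0\|$ on $\Theta$.
\item[C6.] Either $(x,y)$ ranges over the finite support of a law $P$, with frequencies tending to $P$, or the units are independent draws from a law whose density with respect to $P$ tends uniformly to one. Either $v$ is absent or finite-valued, or it has a density on $[0,1]^D$ bounded away from zero and infinity and $K\to\infty$. Moreover, $\kappa$ converges in $[1,\infty]$, $w$ converges uniformly, $\theta_0$ converges to an interior point, and the $\psi_j$ span a dense subspace of $L^2(P_x)$.
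\end{itemize}
For random populations, a condition is understood to hold on events of probability tending to one. In expressions involving $P$, the symbols $w$, $\theta_0$ and $q$ denote their limits. With $\mu=\e y$, define
\[
\mA=\big\{a\in L^2(P_x):\ \e_0(y-\mu-a\mid v)=0,\ \ \e_0\{(y-\mu-a)t\}=0\big\}.
\]
These are the augmentation functions for which an augmented IPW estimator is insensitive, to first order, to the estimation of $w$ and $\theta_0$.

\begin{theorem}\label{main}
Suppose that \eqref{model} and C1--C4 hold.
\begin{itemize}
\item[(a)] Whether or not $\theta_0$ is identified, $\liminf\pr(\mu_0\in\mC)\ge1-\alpha$.
\item[(b)] If C5 also holds, then $\sigma_N$ is bounded, $\hat\sigma^2-\sigma_N^2=o_p(1)$, and
\[
\sqrt n(\hat\mu-\mu_0)=Z_N(a_N)+o_p(1).
\]
This converges to $N(0,\sigma^2)$ along any subsequence on which $\sigma_N\to\sigma$. The Hausdorff distance between $\mC$ and the interval $\hat\mu\pm z\hat\sigma/\sqrt n$ is $o_p(n^{-1/2})$. In particular, if $\liminf\sigma_N>0$, then $\sqrt n(\hat\mu-\mu_0)/\hat\sigma\overset d\to N(0,1)$ and $\pr(\mu_0\in\mC)\to1-\alpha$.
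\item[(c)] If C6, I1 and I2 hold, then so does C5, and
\[
\sigma_N^2\le V_N(a)+o_p(1)\quad\text{for every }a\in\mA .
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) use no superpopulation. Since (a) holds along every sequence satisfying C1--C4, it covers instruments of any strength. The variance of Lee et al.\ (2026, Theorem 1) is the limit of $V_N(a)$ for one particular $a\in\mA$ when the survey weights sum to $N$. By (c), our variance is then no larger.

\begin{remark}\label{smooth}\rm
Condition C3 can be met without restricting the responses. Since $q_i=\kappa\pi_i^Ae_iw_i$ at $\theta_0$, the normal equations give
\begin{equation}\label{orth}
\sum_{i\in\mU_l}q_i\tilde f_i=\kappa\sum_{i\in\mU_l}\pi_i^Ae_i\tilde w_i\tilde f_i ,
\end{equation}
so $\Delta\le C\delta$. If $v$ is absent or finite-valued, then $\delta=0$ and C3 holds with $k=0$. If $w$ lies in a H\"older ball of order $s$ on $[0,1]^D$ and the degree of $p$ is at least $\lfloor s\rfloor$, then $\delta\le CK^{-s/D}$. In that case C3 holds, with $K\asymp n_A^{1-c'}$ for small $c'$ and large $k$, whenever
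\begin{equation}\label{threshold}
n_A^{2s}\ge n^{D+c}.
\end{equation}
For comparable sample sizes, this means $s>D/2$. For $n_A=n_B^2$, it means $s>D/4$. The number of cells may far exceed $n_B$.

Smooth responses weaken the requirement further. Suppose that the units are independent draws as in C6, that $n_A\asymp n_B$, and that the functions $\e_0(f\mid v)$ for $f=y,\psi_1,\psi_2,\dots$, computed under the $N$th law, lie in a fixed H\"older ball of order $s'$. Then $2s+s'>D$ suffices; see Appendix \ref{verify}. This is weaker than the usual product-rate condition $s/(2s+D)+s'/(2s'+D)>1/2$, which is equivalent to $4ss'>D^2$.
\end{remark}

\begin{remark}\label{designs}\rm
With the usual variance estimators and weights of order at most $N/n_B$, C4 holds for Poisson sampling and for stratified simple random sampling with finitely many strata of non-vanishing relative size. It also holds for multistage designs with $O(n_B)$ primary units drawn with replacement, at least two per stratum, if each draw carries total weight $O(N/n_B)$. Strata, clusters and weights may depend on the responses in any way.
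\end{remark}

\section{Optimality and Comparisons}\label{sec3}

\subsection{A lower bound for the variance}

Assume C6, and take $n_A=n_B=n$, so that the actual sample sizes are of the same order. Let $\mS_B$ be a stratified simple random sample. The strata are finitely many, have positive probability and are determined by $x$. In each stratum, suppose that $(d_i^B-1)/\kappa\to\lambda\in(0,\infty)$. With $\omega=w(v)\exp(\theta_0^\T t)$, the variance $V_N(a)$ converges to
\[
V(a)=\e\{\omega(y-\mu-a)^2\}+\e\big[\lambda\{a-\e(a\mid\text{stratum})\}^2\big].
\]
Let $\sigma_*^2=\min_{a\in\mA}V(a)$, and let $Z$ be standard normal.

\begin{theorem}\label{lam}
In this setting, assume C1, C2, I1 and I2. Suppose that $\kappa\to\infty$ or that $P$ has finite support. For every $\sigma\in[0,\sigma_*)$ there are sequences of populations and models \eqref{model}, indexed by $h\in\mathbb R$ and all satisfying C1, C2 and C6 with the same limits, such that
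\[
\sup_{H\subset\mathbb R\ \rm finite}\ \liminf_N\ \max_{h\in H}\ \e_h\,\ell(\sqrt n\,|\check\mu-\mu_0|)\ \ge\ \e\,\ell(\sigma|Z|)
\]
for every estimator $\check\mu$ based on \eqref{data} and every bounded, continuous, nondecreasing $\ell\ge0$.
\end{theorem}

These sequences preserve the H\"older smoothness of $w$. If \eqref{threshold} holds, or if $v$ is absent or finite-valued, Theorem \ref{main} applies to each of them. It shows that the limiting risk of $\hat\mu$ is at most $\e\,\ell(\sigma_*|Z|)$. Hence $\sigma_*^2$ is the efficiency bound, and $\hat\mu$ attains it.

\subsection{A lower bound for the smoothness}

The next result shows that the exponent in \eqref{threshold} cannot be improved when $n_A\ge n_B$, even if $\theta_0$ is known. The proof adapts the random-sign construction of Robins et al.\ (2009) to two samples of unequal size.

\begin{theorem}\label{rate}
Let $x=v\in[0,1]^D$, let $\theta_0=0$ be known, and let $\mS_B$ be a simple random sample of size $n_B\le n_A\le N/2$. Suppose that $n_A^{2s}/n_B^D\to0$, and fix cubic cells with $K\le n_A^{1-c}$. For every estimator $\check\mu$ there is a sequence of populations satisfying C1 and C2, with $w$ in a fixed H\"older ball of order $s$, such that
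\[
\liminf\pr\big\{|\check\mu-\mu_0|\ge c\,(n_An_B)^{-s/(2s+D)}\big\}\ge1/4 .
\]
This rate is of larger order than $n_B^{-1/2}$.
\end{theorem}

\subsection{Comparison of estimators for the population mean}

The gain in Theorem \ref{main}(c) can be arbitrarily large, even when all models are correct. Let $x=(z_1,z_2)$ be uniform on $\{-1,1\}^2$, and let $y$ be binary with mean $1/2+(z_1+z_2)/8$ given $x$. Let $v$ be absent, let $t=y$, and let the unknown $\theta_0$ equal zero. Stratify $\mS_B$ by $z_1$ with proportional allocation. Then $\mA$ consists of the functions $a=c_1z_1+c_2z_2+c_3z_1z_2$ with $c_1+c_2=2$, and
\[
V(a)=w(c_1^2+c_2^2+c_3^2-1/4)+\lambda(c_2^2+c_3^2).
\]
With a saturated outcome model, all three variance formulas of Liu et al.\ (2024) correspond to
\[
a=\frac{\var(y)}{\var\{\e(y\mid x)\}}\{\e(y\mid x)-\mu\}=z_1+z_2 ,
\]
and so does the expansion of Lee et al.\ (2026). Their common variance is $7w/4+\lambda$, whereas
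\[
\sigma_*^2=\frac{4w(w+\lambda)}{2w+\lambda}-\frac w4<\frac{15w}4 .
\]
For small sampling fractions, $\lambda/w$ is the ratio of the size of $\mS_A$ to that of $\mS_B$. The variance is reduced by a factor of $3.4$ when this ratio is $10$, and by a factor of $27$ when it is $100$.

\section{Additional Remarks}\label{sec4}

A correct participation model is enough for valid design-based inference on the population mean. When the model is also identified, the same procedure is efficient, so the protection against weak identification has no first-order cost.

Some restrictions remain. We assume that $y$ and $t$ are bounded. A correct outcome model that is not saturated carries further information, and estimators using it may have variance below $\sigma_*^2$. Outside the setting of Theorem \ref{lam}, we have proved optimality only within the class $\mA$. Finally, the results are asymptotic, and the choice of $K$, $k$ and $L$ in finite samples has not been studied.

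\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

Conditions C1--C4 are assumed in Sections A.1--A.3. We write $\|f\|_N^2=N^{-1}\sum_if_i^2$, and $\partial$ denotes a partial derivative in $\theta$ of any fixed order, possibly zero. Note that $\pi_i^A\asymp1/\kappa$ and $N=\kappa mK$. By C1 and C2, the map $f\mapsto\partial\bar f(\theta)$ is bounded in the maximum norm and in $\|\cdot\|_N$. Powers of $L$ are absorbed into factors $n^{-c}$.

\subsection{The iterated jackknife}

Call $S\subset\mU_l$ \emph{regular} if $|S|\le C_1m$ and $\sum_{i\in S}p_ip_i^\T\succeq c_1mI$.

\begin{lemma}\label{order}
For bounded $f$, fixed $j$ and large $m$, uniformly over regular $S$ and $\theta\in\Theta$,
\[
\|\partial\mJ^j\hat\beta_0(S)\|\le Cm^{-j},\qquad\|\hat\beta(S)-\hat\beta(S\setminus i)\|\le C/m .
\]
\end{lemma}

\begin{proof}
Let $\nabla_iH(S)=H(S)-H(S\setminus i)$. These operators commute and are idempotent. For a set $Q$ of units, put $\nabla_Q=\prod_{i\in Q}\nabla_i$. Say that $H$ has order $r$ if $\|\partial\nabla_QH(S)\|=O(m^{-r-|Q|})$ on regular sets, for each $\partial$, each fixed $|Q|$ and each choice of $c_1,C_1$. Deleting boundedly many units preserves regularity, with $c_1/2$ in place of $c_1$. The rule
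\[
\nabla_i(H_1H_2)(S)=\{\nabla_iH_1(S)\}H_2(S)+H_1(S\setminus i)\nabla_iH_2(S)
\]
therefore shows that orders add under multiplication.

The sum $\sum_{i\in S}e_ip_if_i$ has order $-1$. For $Q\subset S$, $\nabla_QM(S)^{-1}$ is the integral over $(\tau_i)\in[0,1]^Q$ of the mixed derivative, in all the $\tau_i$, of
\[
\Big\{M(S\setminus Q)+\sum_{i\in Q}\tau_ie_ip_ip_i^\T\Big\}^{-1}.
\]
This inverse is $O(1/m)$. Each derivative in a $\tau_i$ contributes a factor $O(1/m)$, and each derivative in $\theta$ a factor $O(1)$. Hence $M^{-1}$ has order $1$, and $\hat\beta_0$ has order $0$.

Now let $H$ have order $r$. Then
\[
\nabla_Q\sum_{i\in S}e_ip_ip_i^\T\nabla_iH(S)=\sum_{i\in S}e_ip_ip_i^\T\nabla_{Q\cup\{i\}}H(S).
\]
The right side has $O(m)$ terms of size $O(m^{-r-|Q|-1})$ and at most $|Q|$ terms of size $O(m^{-r-|Q|})$, and so do its derivatives. Thus the sum has order $r$, and $\mJ H$ has order $r+1$. Both claims follow.
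\end{proof}

By Bernstein's inequality, we can choose $c_1$ and $C_1$ so that $\mS_l$ and all the sets $\mS_l\setminus i$ are regular outside an event of probability $Ce^{-cm}$. Since $K\le n_A\le m^{1/c}$, the union of these events over $l$ is negligible. We may therefore set $\hat\beta$ and $M^{-1}$ to zero on irregular sets. The cell-level variables in the next proof are then bounded by $\kappa$ times a polynomial in $m+|\mS_l|$. So the exceptional event contributes $O(\kappa m^{-j})$ to their $L^2$ norms for every $j$, and we ignore it.

By Lemma \ref{order} and the population normal equations,
\begin{equation}\label{lin}
\hat\beta(\mS_l)-\beta_l(f;\theta)=M(\mS_l)^{-1}\zeta+O(1/m),\qquad
\zeta=\sum_{i\in\mU_l}(R_i-\pi_i^A)e_ip_i\tilde f_i(\theta),
\end{equation}
and the remainder has derivatives of the same order. For bounded $g_i$, the sum $\sum_{i\in\mU_l}(R_i-\pi_i^A)g_i$ has $L^4$ norm $O(\sqrt m)$. Consequently,
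\begin{equation}\label{fit}
\max_i|\partial\hat f_i(\theta)|\le C,\qquad
\e\|\partial\{\hat\beta(\mS_l)-\beta_l(f;\theta)\}\|^2\le C/m .
\end{equation}

\begin{lemma}\label{expand}
Uniformly over $f=y-\mu_0,\psi_1,\dots,\psi_L$, the difference
\[
\frac1N\Big\{\hat T(f;\theta_0)-\sum_{i=1}^Nf_i\Big\}-Z_A(\tilde f)-Z_B(\bar f)
\]
has $L^2$ norm $O(n^{-1/2-c})$.
\end{lemma}

\begin{proof}
Take $\theta=\theta_0$. We have the identity
\[
\hat T(f;\theta_0)-\sum_{i=1}^Nf_i=NZ_B(\hat f)+\sum_{l=1}^KX_l,\qquad
X_l=\sum_{i\in\mU_l\setminus\mS_l}(\hat f_i-f_i).
\]
The array $\hat f$ depends only on $\mS_A$. By C4(i) and \eqref{fit}, $\e Z_B(\hat f-\bar f)^2\le C/(n_Bm)$. It remains to treat the independent variables $X_l$. Fix $l$, and write $S=\mS_l$ and $M=M(S)$.

We first compute the mean. The set $S\setminus i$ is independent of $R_i$, and $q_i=o_i\pi_i^A$. This gives a discrete form of the identity of Mecke (1967):
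\[
\e X_l=-\e\sum_{i\in S}o_i\{f_i-p_i^\T\hat\beta(S\setminus i)\}.
\]
Substitute $o_i=\kappa e_i\{p_i^\T\beta_l(w)+\tilde w_i\}$. By \eqref{loo} and Lemma \ref{order}, the first part contributes $O(\kappa m^{-k})$ to the sum. By \eqref{lin} and Lemma \ref{order}, the second contributes
\[
\kappa\sum_{i\in S}e_i\tilde w_i\tilde f_i-\kappa\Big(\sum_{i\in S}e_i\tilde w_ip_i\Big)^\T M^{-1}\zeta+O(\kappa\delta).
\]
The mean of the first term is given by \eqref{orth}. The vector in parentheses has mean zero and $L^2$ norm $O(\delta\sqrt m)$, so the second term has mean $O(\kappa\delta)$. Summing over cells,
\[
\Big|\frac1N\sum_l\e X_l\Big|\le\Delta+C(m^{-k-1}+\delta/m).
\]

For the variance, let $W=\sum_{i\in\mU_l\setminus S}p_i-\kappa M\beta_l(w)$. The normal equations for $w$ give $\e W=0$, so $W$ has $L^4$ norm $O(\kappa\sqrt m)$. Using \eqref{lin} and $R_i/\pi_i^A-1=R_io_i-(1-R_i)$, we obtain
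\[
X_l-\sum_{i\in\mU_l}\Big(\frac{R_i}{\pi_i^A}-1\Big)\tilde f_i
=W^\T M^{-1}\zeta-\kappa\sum_{i\in S}e_i\tilde w_i\tilde f_i+O(\kappa).
\]
The right side has variance at most $C\kappa^2(1+m\delta^2)$. Hence $N^{-1}\sum_lX_l-Z_A(\tilde f)$ has variance at most $C(m^{-1}+\delta^2)/n_A$. The lemma now follows from C2 and C3.
\end{proof}

\subsection{Uniform approximations}

Let $\Theta_N=\{\theta\in\Theta:\|\theta-\theta_0\|\le n^{-1/4}\}$.

\begin{lemma}\label{unif}
(a) $\sup_\Theta\{|\partial(F-F_N)|+\|\partial(G-G_N)\|\}=O_p(n^{-c})$.

(b) $\|b_N\|^2\le CL^5$. Uniformly on $\Theta_N$, both $\|\hat b(\theta)-b_N\|$ and $\hat\sigma^2(\theta)-\sigma_N^2-L^{-1}$ are $O_p(n^{-c})$.
\end{lemma}

\begin{proof}
For a smooth function $g$ on a box, the fundamental theorem of calculus, applied in each coordinate, gives
\begin{equation}\label{sob}
\sup_\Theta|g|\le C\sum_\partial\int_\Theta|\partial g|\,d\theta,
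\end{equation}
where the sum is over derivatives of order at most $\dim\theta$.

(a) The difference between $N^{-1}\hat T(f;\theta)$ and $N^{-1}\sum_i\{f_i-q_i\tilde f_i(\theta)\}$ equals
\[
Z_B\{\hat f(\theta)\}+\frac1N\sum_i(1-R_i)\{\hat f_i(\theta)-\bar f_i(\theta)\}+\frac1N\sum_i(R_i-\pi_i^A)\tilde f_i(\theta).
\]
By C4(i) and \eqref{fit}, each derivative of this expression has $L^1$ norm $O(n_B^{-1/2}+m^{-1/2})$. Apply \eqref{sob} to $f=y,\psi_1,\dots,\psi_L$. Since $\hat N_B/N-1=Z_B(1)$ and each $Z_B(\psi_j)$ have $L^2$ norm $O(n^{-1/2})$, part (a) follows.

(b) Comparing with $b=0$ in \eqref{bN} gives the bound on $b_N$. We next show that the coefficients of the quadratics $\hat V(b;\theta)$ and $V_N(a_b)$ differ by $O_p(n^{-c})$, uniformly on $\Theta_N$. By (a) and C3, $F(\theta)-\mu_0$ and $\hat N_B/N-1$ are of this order. The remaining bounds hold in expectation, so they may be summed over the $O(L^2)$ coefficients.

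Consider first the sum over $\mS_A$. At $\theta_0$, let
\[
\nu_l=\{\kappa M(\mS_l)\}^{-1}\Big(\sum_{i\in\mS_B\cap\mU_l}d_i^Bp_i-\sum_{i\in\mU_l}p_i+W\Big),
\]
with $W$ as in Lemma \ref{expand}. Then $\e\|\nu_l\|^2\le C(K/n_B+1/m)$. For regular $\mS_l$, $i\in\mS_l$ and $\theta\in\Theta_N$,
\[
|\hat o_i-o_i|/\kappa\le C\rho_l,\qquad\rho_l=\|\nu_l\|+\delta+n^{-1/4}.
\]
Replacing $\hat o_i$ by $o_i$ thus changes a coefficient by at most $C(n/n_A)K^{-1}\sum_l(\rho_l+\rho_l^2)$. This has mean $O(n^{-c})$, because $n/n_A\le1$ and $(n/n_A)(K/n_B)\le1/m$. By \eqref{fit}, replacing each $f-\hat f(\theta)$ by $\tilde f$ costs $O(m^{-1/2}+n^{-1/4})$ in expectation. What remains has the form $nN^{-2}\sum_iR_io_i(1+o_i)\tilde f_i\tilde g_i$. It has the required mean $nN^{-2}\sum_io_i\tilde f_i\tilde g_i$ and variance $O(1/n_A)$.

For the reference sample, condition on $\mS_A$. The coefficients involve the bilinear form of $nN^{-2}\hat{\mathbb V}_B$, evaluated at the arrays $1$, $\hat y(\theta)$ and the components of $\psi-\hat\psi(\theta)$. These arrays and their derivatives are bounded. By polarization, C4(iii) and \eqref{sob}, replacing $\hat{\mathbb V}_B$ by $\mathbb V_B$ costs $O(n^{-c})$ in expectation, uniformly in $\theta$. By C4(i) and \eqref{fit}, so does replacing $\hat f(\theta)$ by $\bar f$ on $\Theta_N$.

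Together with (a), this shows that the coefficients in \eqref{bhat} and \eqref{bN} differ by $O_p(n^{-c})$ on $\Theta_N$. The gradient of the criterion in \eqref{bhat} at $b_N$ is therefore $O_p(n^{-c})$, while its Hessian is at least $2I/L$. This bounds $\hat b(\theta)-b_N$, and the claim for $\hat\sigma^2(\theta)$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Part (a).} By Lemma \ref{expand}, up to remainders of order $n^{-1/2-c}$ in $L^2$,
\[
\frac{\hat N_B}N\{F(\theta_0)-\mu_0\}=Z_A(\tilde y)+Z_B(\bar y-\mu_0),\qquad
\frac{\hat N_B}NG(\theta_0)=Z_A(\tilde\psi)-Z_B(\tilde\psi).
\]
Thus $\|G(\theta_0)\|=O_p(\sqrt{L/n})$, and $\pr(\theta_0\in\hat\Theta)\to1$. Since $\tilde y-b^\T\tilde\psi=y-\mu_0-a_b$, Lemma \ref{unif}(b) gives
\begin{equation}\label{attruth}
\sqrt n\{\hat\mu(\theta_0)-\mu_0\}=Z_N(a_N)+O_p(n^{-c}).
\end{equation}
It also gives $\hat\sigma(\theta_0)/s_N\overset p\to1$, where $s_N^2=\sigma_N^2+L^{-1}$.

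The arrays $a_N/s_N$ and $(y-\mu_0-a_N)/s_N$ are bounded by $CL^3$. The two parts of $Z_N(a_N)/s_N$ are independent, and their variances sum to at most one. Pass to a subsequence on which both variances converge. The first part is a sum of independent centered terms bounded by $CL^3\sqrt n/n_A\to0$, so it has a normal limit by Lindeberg's theorem. The second has a normal limit by C4(ii). Hence $\sqrt n\{\hat\mu(\theta_0)-\mu_0\}/\hat\sigma(\theta_0)$ converges to a centered normal law with variance at most one. Every subsequence has a further subsequence of this kind, which proves (a).

\medskip
\noindent\emph{Part (b).} By C5, the singular values of $\dot G_N(\theta_0)$ are at least $c$. So some $b$ with $\|b\|\le C$ solves $\dot G_N(\theta_0)^\T b=\dot F_N(\theta_0)$. Since $|b^\T\psi|\le\|b\|$, the criterion \eqref{bN} is bounded at this $b$. It follows that
\begin{equation}\label{flat}
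\sigma_N\le C,\qquad\|\dot F_N(\theta_0)-\dot G_N(\theta_0)^\T b_N\|\le CL^{-2}.
\end{equation}
By C5 and Lemma \ref{unif}(a), with probability tending to one, $\|G(\theta)-G(\theta_0)\|\ge c\|\theta-\theta_0\|/2$ on $\Theta$, and $\theta_0\in\hat\Theta$. On this event $\hat\theta\in\hat\Theta$, and $\hat\Theta$ lies within $CL/\sqrt n$ of $\theta_0$.

By Lemma \ref{unif} and \eqref{flat}, the gradient of $F-b_N^\T G$ is $O_p(L^{-2})$ uniformly on $\Theta_N$. Moreover, $\{\hat b(\theta)-b_N\}^\T G(\theta)=O_p(n^{-1/2-c})$ uniformly on $\hat\Theta$. Therefore
\[
\sup_{\theta\in\hat\Theta}\sqrt n\,|\hat\mu(\theta)-\hat\mu(\theta_0)|=O_p(L^{-1}),\qquad
\sup_{\theta\in\hat\Theta}|\hat\sigma^2(\theta)-\sigma_N^2|=o_p(1).
\]
All claims follow from these bounds, \eqref{attruth} and the central limit argument in (a).

\medskip
\noindent\emph{Part (c).} Write $\e_\theta(f\mid v)=\e_0(u_\theta f\mid v)/\e_0(u_\theta\mid v)$. We first show that, for $f\in L^2(P)$,
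\begin{equation}\label{proj}
\|\bar f(\theta)-\e_\theta(f\mid v)\|_N\overset p\to0 .
\end{equation}
This is immediate for converging frequencies on a finite support. For independent draws, both maps are bounded, so the law of large numbers reduces the claim to bounded $f$. Write $f=\e_\theta(f\mid v)+\xi$. The first term can be approximated in $L^2(P)$ by a continuous function of $v$. That function is uniformly close to a cellwise constant, which the fit reproduces. For the second term, the weights $\kappa\pi_i^Ae_i$ converge uniformly to $qu_\theta/w$, and $\e(qu_\theta\xi\mid v)=0$. The vectors $(K/N)\sum_{i\in\mU_l}\kappa\pi_i^Ae_ip_i\xi_i$ thus have mean $o(1)$ and variance $O(K/N)=o(1)$, uniformly in $l$. By C2, $\|\bar\xi(\theta)\|_N\overset p\to0$. This proves \eqref{proj}, also when $\theta$ runs through a convergent sequence.

By \eqref{proj}, the $j$th component of $G_N(\theta)$ converges in probability to
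\[
G_{\infty,j}(\theta)=\e(q)\,\e_0\Big[\psi_j(x)\Big\{\frac{\e_0(u_\theta\mid x)}{\e_0(u_\theta\mid v)}-1\Big\}\Big].
\]
Second derivatives are bounded, so the convergence holds in $C^1(\Theta)$. The gradient of $G_{\infty,j}$ at $\theta_0$ is $\e(q)\e_0[\psi_j\{\e_0(t\mid x)-\e_0(t\mid v)\}]$. By I2 and the density of the span of the $\psi_j$, finitely many components have an injective Jacobian at $\theta_0$. This gives the inequality in C5 on a fixed neighborhood of $\theta_0$. Outside that neighborhood, I1 and compactness provide finitely many components with no common zero. As $G_{\infty,j}(\theta_0)=0$, C5 follows.

Next, differentiate the normal equations at $\theta_0$, and use $\sum_{\mU_l}q_ip_i=\kappa\sum_{\mU_l}\pi_i^Ae_ip_ip_i^\T\beta_l(w)$. This yields
\begin{align}
\dot F_N(\theta_0)-\dot G_N(\theta_0)^\T b
&=\frac\kappa N\sum_i\pi_i^Ae_i\bar w_i(\tilde y_i-b^\T\tilde\psi_i)t_i\notag\\
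&=\frac1N\sum_iq_i(y_i-\mu_0-a_{b,i})t_i+O\{\delta(1+\|b\|)\}.\label{deriv}
\end{align}
Let $a\in\mA$, $\epsilon=y-\mu-a$ and $\tau>0$. Choose a fixed $b$, with finitely many nonzero components, such that $g=b^\T\psi-a$ satisfies $\e g^2\le\tau^2$. Then
\[
a_b-a=\mu-\mu_0+\bar\epsilon+\tilde g .
\]
Since $\e_0(\epsilon\mid v)=0$, \eqref{proj} gives $\|a_b-a\|_N\le C\tau+o_p(1)$. Since $\e_0(\epsilon t)=0$, the vector \eqref{deriv} has norm at most $C\tau+o_p(1)$. By C5, it vanishes at some $b'$ with $\|b'-b\|\le C\tau+o_p(1)$.

By C1 and C4(i), $V_N^{1/2}$ is Lipschitz with respect to $\|\cdot\|_N$. Evaluating \eqref{bN} at $b'$, we get
\[
\sigma_N\le\{V_N(a_{b'})+\|b'\|^2/L\}^{1/2}\le V_N(a)^{1/2}+C\tau+o_p(1).
\]
As $V_N(a)=O_p(1)$ and $\tau$ is arbitrary, (c) is proved. \qed

\subsection{Proof of Theorem \ref{lam}}

We use the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that the log-likelihood ratio of $h$ to $0$ is $h\Lambda_N-h^2\mathcal I/2+o_p(1)$, with $\Lambda_N\overset d\to N(0,\mathcal I)$ and $\mathcal I>0$, and that the target moves by $\{hd+o(1)\}/\sqrt n$. Then the inequality of Theorem \ref{lam} holds with $\sigma^2=d^2/\mathcal I$.

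Let $\phi(x,y)$ be bounded with mean zero in each stratum. Let $\eta=\eta_1(v)+\eta_2^\T t$, where $\eta_1$ is a polynomial. Perturb $P$ by the factor $1+h\phi/\sqrt n$, and the odds $\kappa\omega$ by the factor $\exp(h\eta/\sqrt n)$. We claim that the expansion holds with
\begin{equation}\label{info}
d=\e(\phi y),\qquad
\mathcal I=\e\{(\phi-q\eta)^2/\omega\}+\e\big[\{\e(\phi\mid x)\}^2/\lambda\big].
\end{equation}

Suppose first that $\kappa\to\infty$, so that $q=1$. Draw the units independently from the perturbed law. Then $\mu_0=\mu+hd/\sqrt n+o_p(n^{-1/2})$, and the last term does not affect the limiting risk. We may give the statistician all unit labels and the stratum of every unit. The strata and the labels in $\mS_B$ have a law free of $h$. Given them, the records are independent, with likelihood ratios
\[
\begin{cases}
1+h\{\phi-\eta+o(1)\}/\sqrt n,& i\in\mS_A,\\
1+h\{\e(\phi\mid x)+o(1)\}/\sqrt n,& i\in\mS_B\setminus\mS_A,\\
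1+O\{1/(\kappa\sqrt n)\},&\text{otherwise}.
\end{cases}
\]
These have mean one and tend uniformly to one. In the sum of their variances, the first two cases contribute $h^2$ times the two terms of $\mathcal I$, and the third contributes $O(1/\kappa)$. A Taylor expansion and Lindeberg's theorem prove the claim.

Suppose next that $\kappa$ is bounded and $P$ has finite support. Take a fixed population with $NP(x,y)\{1+h\phi(x,y)/\sqrt n\}+O(1)$ units of type $(x,y)$, and with stratum sizes free of $h$. Then $\mu_0$ moves by $hd/\sqrt n+O(1/N)$. The data \eqref{data} are two independent frequency tables. The table of $\mS_A$ has independent binomial entries, whose mean shifts and variances are asymptotically
\[
hNP(x,y)\pi^A(\phi-q\eta)/\sqrt n\quad\text{and}\quad NP(x,y)\pi^Aq .
\]
The table of $\mS_B$ is multivariate hypergeometric in each stratum. If the sampling fraction there is $\pi^B$, the mean shifts are $hN\pi^BP(x)\e(\phi\mid x)/\sqrt n$ and sum to zero. On vectors summing to zero, the limiting inverse covariance is the diagonal form with entries $1/\{N\pi^B(1-\pi^B)P(x)\}$. By Stirling's formula, these probability functions are asymptotic to the corresponding normal densities, uniformly within $O(\sqrt n)$ of their means. Since $\kappa\pi^A/q\to1/\omega$ and $\kappa\pi^B/(1-\pi^B)\to1/\lambda$, the claim follows again.

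It remains to choose $\phi$ and $\eta$. By I2, the closed affine set $\mA$ contains a function of the form $\e_0(y-\mu\mid v)+b^\T\{\e_0(t\mid x)-\e_0(t\mid v)\}$. As $V$ is continuous and strongly convex, it has a minimizer $a_*$ on $\mA$. Put $\epsilon_*=y-\mu-a_*$ and $g_*=\lambda\{a_*-\e(a_*\mid\text{stratum})\}$.

The directions in $\mA$ form the orthogonal complement of the space of functions $\e(q\eta\mid x)$, where now $\eta_1\in L^2(P_v)$. This space is closed, since $q\ge c$ and $\eta_2$ is finite-dimensional. The first-order condition thus gives $g_*-\e(\omega\epsilon_*\mid x)=\e(q\eta_*\mid x)$ for some such $\eta_*$.

Set $\phi_*=\omega\epsilon_*+q\eta_*$. Then $\e(\phi_*\mid x)=g_*$, which has mean zero in each stratum. Also $\e(q\eta_*\epsilon_*)=0$, because $a_*\in\mA$. For this pair, \eqref{info} becomes
\[
\mathcal I=\e(\omega\epsilon_*^2)+\e(g_*^2/\lambda)=\sigma_*^2,\qquad
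d=\e(\phi_*\epsilon_*)+\e(g_*a_*)=\sigma_*^2 .
\]
Approximating $(\phi_*,\eta_*)$ in $L^2(P)$ by a pair of the permitted form gives $d^2/\mathcal I>\sigma^2$. \qed

\subsection{Proof of Theorem \ref{rate}}

Divide $[0,1]^D$ into $J\asymp(n_An_B)^{D/(2s+D)}$ equal cubes, and put $\varepsilon=c_0J^{-s/D}$ with $c_0\le1/2$. The assumption $n_A^{2s}/n_B^D\to0$ is equivalent to $\varepsilon\sqrt{n_B}\to\infty$. Let $\varphi\ne0$ be smooth and supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_j$ be its copy on cube $j$, with the same height. For independent uniform signs $\tau_j$, put $y(v)=\sum_j\tau_j\varphi_j(v)$.

For $h=\pm1$ and $\rho=n_A/N$, draw the $v_i$ independently from the density $1+(1-\rho)h\varepsilon y(v)$, and set
\[
y_i=y(v_i),\qquad w(v)=(1-\rho)\{1+h\varepsilon y(v)\}.
\]
Then $w$ lies in a fixed H\"older ball of order $s$, and C1 holds. By Bernstein's inequality, C2 holds with probability tending to one. Moreover,
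\[
\mu_0=h(1-\rho)\varepsilon\int\varphi^2+O_p(N^{-1/2}),\qquad N^{-1/2}=o(\varepsilon).
\]
Each unit participates with probability $\rho$. Participants have uniform $v_i$, while nonparticipants have density $1+h\varepsilon y$.

Reveal all the $R_i$, the labels in $\mS_B$, and the participants' $v_i$. Reveal also $\tau_j$ for cubes containing a participant, and $h\tau_j$ for all other cubes. The law of this information does not depend on $h$, and it determines the data from $\mS_A$. Given it, the remaining data are at most $n_B$ independent values of $v$. Their densities under $h=\pm1$ are at least $1/2$, and differ by at most $2\varepsilon$ on at most $|\mS_A|$ cubes. The Kullback--Leibler divergence between the two hypotheses is therefore at most
\[
Cn_B\varepsilon^2n_A/J\le Cc_0^2 .
\]
For small $c_0$, Pinsker's inequality shows that the sign of $\check\mu$ differs from $h$ with average probability at least $1/3$. Discard the populations, of total probability $o(1)$, that violate C2 or have $h\mu_0<\varepsilon\int\varphi^2/4$. For large $N$, one of the remaining populations has error probability at least $1/4$. \qed

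\subsection{Details for Remarks \ref{smooth} and \ref{designs}}\label{verify}

For the second part of Remark \ref{smooth}, take the degree of $p$ to be at least $\max(s,s')$. Let $\langle f,g\rangle=N^{-1}\sum_i(q_i/w_i)f_ig_i$, $r=\e_0(f\mid v)$ and $\xi=f-r$. Let $g$ be the residual from the cellwise fit of $w$ under the superpopulation law, with weight $q/w$. Then $|g|\le CK^{-s/D}$ and $\tilde w=g-\bar g$. By \eqref{orth},
\[
\frac1N\sum_iq_i\tilde f_i=\langle\tilde w,\tilde r\rangle+\langle g,\xi\rangle-\langle\bar g,\bar\xi\rangle .
\]
The first term is $O(K^{-(s+s')/D})$. The second is an average of independent centered terms and is $O_p(K^{-s/D}N^{-1/2})$. The cell sums that define $\bar g$ and $\bar\xi$ are also centered, so the third is $O_p(K^{1-s/D}/N)$. These bounds come from moments and are uniform in $f$. With $K\asymp n^\rho$ and large $k$, C3 therefore holds if $0<\rho<1$, $\rho(s+s')>D/2$ and $\rho(D-s)<D/2$. Such a $\rho$ exists when $2s+s'>D$.

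For Poisson and with-replacement designs, the weighted total is a sum over independent units or draws, each of total weight $O(N/n_B)$. The Cauchy--Schwarz inequality gives C4(i), and Lindeberg's theorem gives C4(ii). The variance estimator is unbiased, and changing one unit or draw changes $nN^{-2}\hat{\mathbb V}_B(a)$ by $O(n/n_B^2)$ for bounded $a$. The Efron--Stein inequality then gives C4(iii) for the multistage design, and direct computation gives it for Poisson sampling. For stratified simple random sampling, C4(i) follows from the variance formula, C4(ii) from the Lindeberg-type theorem of H\'ajek (1960), and C4(iii) from the $O(n_B^{-1/2})$ error of the sample moments of a bounded variable.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ai, C., Linton, O. and Zhang, Z. (2020). A simple and efficient estimation method for models with nonignorable missing data. \emph{Statistica Sinica}, 30, 1949--1970.
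\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.}, 89, 1012--1016.
\item B\"ucker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.
\item Chang, T. and Kott, P. S. (2008). Using calibration weighting to adjust for nonresponse under a plausible model. \emph{Biometrika}, 95, 555--571.
\item Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{J. Econometrics}, 164, 239--251.
\item Chen, Y., Li, P. and Wu, C. (2020). Doubly robust inference with nonprobability survey samples. \emph{J. Amer. Statist. Assoc.}, 115, 2011--2021.
\item H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 361--374.
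\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika}, 75, 661--671.
\item Kim, J. K. and Morikawa, K. (2023). An empirical likelihood approach to reduce selection bias in voluntary samples. \emph{Calcutta Statist. Assoc. Bull.}, 75, 8--27.
\item Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. \emph{J. Amer. Statist. Assoc.}, 106, 157--165.
\item Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.
\item Liu, Y., Yuan, M., Li, P. and Wu, C. (2024). Statistical inference with nonignorable non-probability survey samples. arXiv:2410.02920.
\item Mecke, J. (1967). Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen Gruppen. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 36--58.
\item Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal estimation with nonignorable nonresponse data. \emph{Ann. Statist.}, 49, 2991--3014.
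\item Morikawa, K. and Kim, J. K. (2026). Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.
\item Quenouille, M. H. (1956). Notes on bias in estimation. \emph{Biometrika}, 43, 353--360.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.}, 3, 1305--1321.
\item Sanguiao Sande, L. and Zhang, L.-C. (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.
\item Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. \emph{Biometrika}, 103, 175--187.
\item Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica}, 68, 1055--1096.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
\item Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. \emph{Statistica Sinica}, 24, 1097--1116.
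\item Wu, C. (2022). Statistical inference with non-probability survey samples. \emph{Survey Methodology}, 48, 283--311.
\end{list}
}

\end{document}
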